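# A short proof of the risk expansion for localised Bregman regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Naito and Penev (2021) showed that localising a Bregman-divergence regression fit with a large bandwidth $h$ lowers its risk by an explicit nonnegative multiple of $h^{-2}$, up to smaller terms. We give a short, self-contained proof from one exact identity and Chebyshev's inequality. It assumes a compact design region, a bounded parameter set, a twice continuously differentiable loss with a unique nondegenerate interior minimiser, a square-integrable response, a kernel that is quadratic at the origin to leading order, and $h\to\infty$ with $h^2=o(n)$. The original rate condition on the Hessians is not needed. For the robust residual loss, the published inequality becomes an equality if either the loss has a bounded second derivative or a weakened form of that Hessian condition holds.

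**MSC2020 subject classifications:** Primary 62J02, 62J12; secondary 62E20.

**Keywords and phrases:** Bregman divergence, large bandwidth, localisation, misspecification, risk.

## 1. Introduction

This paper concerns the gain in risk obtained by slightly localising a parametric regression fit. Kernel-weighted likelihood fitting in regression goes back to [9]. Its behaviour for large bandwidths was studied in [2] for densities and in [3] for exponential-family regression, and [8] and [5] developed Bregman-divergence versions. Naito and Penev [7] treated Bregman regression with a possibly misspecified mean. Their main result, Theorem 5 of [7], identifies the term of order $h^{-2}$ in the difference between the risks of the global and local estimators. The recent paper [6] uses the same divergence for a different, stagewise estimator.

The only proof of this theorem known to us is the one in [7]. It obtains consistency from bracketing numbers and five lemmas of [5]. It then expands the local Hessian, its inverse and two weighted scores, and derives an expansion of the local estimator to order $h^{-4}$. For these steps the reader is referred to the arguments of [8]. Finally, expansions that hold in probability are inserted into an expectation.

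Our proof needs none of this preparation. Comparing the two estimating equations gives an exact linear equation for $h^2$ times the difference of the estimators. The coefficients of this equation are sample averages, and we need only their limits. Chebyshev's inequality shows that the samples whose averages are far from these limits have probability $o(h^{-2})$. Since the difference of the losses is bounded, those samples can be ignored in the risk. The argument works for $h^2=o(n)$, whereas [7] requires $h^2=O(\sqrt n)$.

The individual tools are classical. The finite-net argument in Lemma 1 is the one used for uniform laws of large numbers in [10] and [4]. Discarding an exceptional event by Chebyshev's inequality is how Cramér [1, Section 27.7] handles expectations of functions of sample moments. Linearising an estimating equation is standard, and the cancellation that produces the final quadratic form is taken from [7, Section 7.6]. Our contribution is the observation that these tools suffice.

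Section 2 defines the estimators, and Section 3 states the assumptions and the main theorem. Section 4 treats the robust loss. Section 5 compares the hypotheses with the original ones, and Section 6 contains the proofs.

## 2. Setup and estimators

### 2.1. Setup

Let $(Y_1,X_1),\dots,(Y_n,X_n)$ be independent observations from a distribution $F$ on $\mathbb R\times\mathbb R^d$. The covariate has a density $q$ with compact support $\mathbb D$. The regression function $\mu(x)=E[Y\mid X=x]$ is approximated by

$$
m(x,\theta)=G^{-1}(\theta^T\tilde x),\qquad \tilde x=[1\ x^T]^T,\qquad \theta\in\Theta\subset\mathbb R^{d+1},
$$

where $G$ is a link function. The model need not contain $\mu$. We write $\Theta_c$ for the closure of $\Theta$. For a function $g$ of $(y,x)$ we put $Pg=\int g\,dF$ and $P_ng=n^{-1}\sum_i g(Y_i,X_i)$.

### 2.2. Bregman divergence

Let $U$ be differentiable and strictly convex on $\mathbb R$, or on an open interval containing the values of $\mu$ and $m$. Write $u=U'$, and let $U^*$ be the convex conjugate of $U$. The functional Bregman divergence, in its two equivalent forms, is

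$$
D_U(g_1,g_2)=D_{U^*}(u(g_2),u(g_1))=\int\{U(g_1)-U(g_2)-u(g_2)(g_1-g_2)\}\,q\,dx .
$$

With $m=m(x,\theta)$, the associated loss is

$$
\rho_\theta(y,x)=U^*(u(m))-y\,u(m)=-U(m)-u(m)(y-m). \tag{2.1}
$$

Let $\psi_\theta$ and $\dot\psi_\theta$ be its gradient and Hessian in $\theta$, and put $\Psi(\theta)=P\dot\psi_\theta$.

### 2.3. Global and local estimators

For a kernel $K$, a bandwidth $h$ and $t\in\mathbb D$, let $K_t(x)=K((x-t)/h)$. Define

$$
\hat\theta\in\arg\min_{\theta\in\Theta_c}P_n\rho_\theta,\qquad
\hat\theta(t)\in\arg\min_{\theta\in\Theta_c}P_n[K_t\rho_\theta].
$$

Any choice that is jointly measurable in the sample and $t$ is allowed. A minimiser over $\Theta$, as used in [7], is also a minimiser over $\Theta_c$ by continuity. The global and local regression estimators are $\hat\mu_G(x)=m(x,\hat\theta)$ and $\hat\mu_L(x)=m(x,\hat\theta(x))$.

The risk of an estimator $\hat\mu$ is $\mathcal R(\hat\mu)=E[D_U(\mu,\hat\mu)]$. Because (2.1) is affine in $y$, the risk difference is

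$$
\mathfrak R(\hat\mu_G,\hat\mu_L)=\mathcal R(\hat\mu_G)-\mathcal R(\hat\mu_L)=E[\Delta_n],\qquad
\Delta_n=\int\{\rho_{\hat\theta}(y,x)-\rho_{\hat\theta(x)}(y,x)\}\,dF(y,x). \tag{2.2}
$$

## 3. Asymptotic theory

### 3.1. Assumptions

The labels (A0)–(A7) always refer to the assumptions of [7]. We use the following ones.

**(B0)** $K(z)=1-\kappa_2\|z\|^2+o(\|z\|^2)$ as $z\to0$, where $\kappa_2>0$.

**(B1)** $h=h_n\to\infty$ and $h^2/n\to0$.

**(B2)** $\Theta$ is bounded and open. The loss is continuous on $\mathbb R\times\mathbb D\times\Theta_c$, and its first two derivatives in $\theta$ exist and are continuous on $\mathbb R\times\mathbb D\times\Theta$.

**(B3)** The function $\theta\mapsto P\rho_\theta$ has a unique minimiser $\theta_*$ on $\Theta_c$. This point lies in $\Theta$, and $\Psi_*=\Psi(\theta_*)$ is finite and positive definite.

**(B4)** $E[Y^2]<\infty$ and $\int|U(\mu)|\,q\,dx<\infty$.

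**Remark 1.** These conditions follow from (A0)–(A7), with the two loosely worded assumptions of [7] understood as in (b) and (c) below.

(a) Conditions (B0) and (B1) weaken (A0) and (A1). Assumption (A4) gives $E[Y^2]<\infty$ and makes $\mu$ bounded. This yields (B4), since $U$ is defined on $\mathbb R$ in [7]. The second part of (B4) serves only to make the risks finite.

(b) Besides continuity of the loss, (A2) asks that it be "sufficiently smooth" in $\theta$ for almost all $(y,x)$. We take this to include two continuous derivatives, which the matrix $\Psi$ involves. Joint continuity of the derivatives is then automatic. Indeed, $\rho_\theta=a(\theta^T\tilde x)-y\,b(\theta^T\tilde x)$ for two functions $a,b$ of one variable. Given $(x_0,\theta_0)\in\mathbb D\times\Theta$, choose $x$ near $x_0$ for which two values of $y$ are not exceptional. Varying the intercept shows that $a$ and $b$ are $C^2$ near $\theta_0^T\tilde x_0$.

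(c) Condition (B3) combines (A3) with the first clause of (A7). Uniqueness in (A3) is understood on $\Theta_c$. This is equivalent to the minimum being well separated, which is the property used in the consistency proof of [7, Section 7.2].

### 3.2. Asymptotics for the risk

Write $\psi_*=\psi_{\theta_*}$, and let $\eta_j=P[x_j\psi_*]\in\mathbb R^{d+1}$ for $j=1,\dots,d$.

**Theorem 1.** *For the loss (2.1), under (B0)–(B4),*

$$
\mathfrak R(\hat\mu_G,\hat\mu_L)=\frac{2\kappa_2}{h^2}\sum_{j=1}^d\eta_j^T\Psi_*^{-1}\eta_j+o\Big(\frac1{h^2}\Big) \tag{3.1}
$$

*and $E[D_{U^*}(u(\hat\mu_G),u(\hat\mu_L))]=o(h^{-2})$. Consequently*

$$
\mathfrak R(\hat\mu_G,\hat\mu_L)-E\big[D_{U^*}(u(\hat\mu_G),u(\hat\mu_L))\big]
=\frac{2\kappa_2}{h^2}\sum_{j=1}^d\eta_j^T\Psi_*^{-1}\eta_j+o\Big(\frac1{h^2}\Big). \tag{3.2}
$$

Formula (3.2) is the conclusion of Theorem 5 of [7]. By (3.1), the local estimator has strictly smaller risk for all large $n$ whenever some $\eta_j$ is nonzero.

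## 4. Risk improvement in the robust setting

Now let $U$ be a strictly convex function on $\mathbb R$ whose derivative $u$ is bounded and vanishes at zero. Replace (2.1) by

$$
\rho_\theta(y,x)=U(y-m(x,\theta)). \tag{4.1}
$$

The estimators and the quantities $\psi_\theta$, $\Psi_*$ and $\eta_j$ are formed from this loss. The risk is $E\int U(y-\hat\mu(x))\,dF$, so (2.2) remains valid.

For either loss, put $\widehat\Psi(t,\theta)=P_n[K_t\dot\psi_\theta]$. The following condition is needed only for (4.1), and only when $U''$ is unbounded.

**(B5)** For each $t\in\mathbb D$, the supremum of $\|\widehat\Psi(t,\theta)-\widehat\Psi(t,\theta_*)\|$ over all $\theta\in\Theta$ with $\|\theta-\hat\theta\|<\|\hat\theta(t)-\hat\theta\|$ is $o_p(1)$. An empty supremum is zero.

Assumption (A6) requires the rate $o_p(h^{-2})$ for every data-dependent choice of such a $\theta$, so it implies (B5).

**Theorem 2.** *Consider the loss (4.1), with $U$ twice continuously differentiable. Assume (B0), (B1), (B3), $E[Y^2]<\infty$, and (B2) with $m$ in place of the loss. If $U''$ is bounded or (B5) holds, then (3.1) holds.*

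The smoothness assumed here is that of the derivatives appearing in formula (4.8) of [7]. The vectors $\zeta_j$ of [7] equal $-\eta_j$, so the inequality in Theorem 7 of [7] is in fact an equality. The pseudo-Huber loss has $0<U''\le1$ and therefore does not need (B5).

## 5. Discussion

Theorem 1 does not use the fourth-order term of (A0), the tail conditions (A5), the Hessian rates (A6), or the nonsingularity of the empirical Hessians in (A7).

Removing (A6) enlarges the scope of the result. Take the Poisson loss $\rho_\theta=\exp(\theta^T\tilde x)-y\,\theta^T\tilde x$, and suppose that (B0)–(B4) hold with some $\eta_j\neq0$. By (6.6) and (6.7) below, $r=\|\hat\theta(t)-\hat\theta\|$ has exact order $h^{-2}$ in probability for some $t\in\mathbb D$. The first diagonal entry of $\widehat\Psi(t,\theta)$ is $P_n[K_t\exp(\theta^T\tilde x)]$. Shifting the intercept of $\hat\theta$ by $r/2$ and by $-r/2$ gives two values of this entry whose difference has exact order $h^{-2}$. Assumption (A6) would make that difference $o_p(h^{-2})$. Thus, in Poisson regression, (A6) fails whenever the leading term of (3.1) is nonzero, while Theorem 1 still applies.

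We have addressed only the risk expansions. The order-$h^{-4}$ expansions of the estimators in [7] are separate results, which we neither use nor reprove.

## 6. Proofs

### 6.1. Preliminary results

Fix a closed ball $B\subset\Theta$ centred at $\theta_*$. The loss (2.1) is affine in $y$. Hence (B2) and compactness give a function $W=C(1+|y|)$ such that, for $x\in\mathbb D$,

$$
\sup_{\theta\in\Theta_c}|\rho_\theta|\le W,\qquad
\sup_{\theta\in B}\|\psi_\theta\|\le W,\qquad
\sup_{\theta\in B}\|\dot\psi_\theta\|\le W. \tag{6.1}
$$

By dominated convergence, $P\rho_\theta$ is continuous on $\Theta_c$, and $\Psi(\theta)$ and $P[\|x-t\|^2\psi_\theta]$ are continuous in $(t,\theta)\in\mathbb D\times B$. Differentiating under the integral at the minimiser gives $P\psi_*=0$.

**Lemma 1.** *Assume (B1) and $E[Y^2]<\infty$. Let $g_\lambda(y,x)$ be a family of measurable real functions, continuous in an index $\lambda$ that ranges over a compact metric space, and bounded by a fixed multiple of $1+|y|$. Then there are numbers $\varepsilon_n\to0$ such that*

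$$
\Pr\Big(\sup_\lambda|(P_n-P)g_\lambda|>\varepsilon_n\Big)=o(h^{-2}).
$$

Apply the lemma, entry by entry, to the four families

$$
W,\qquad \rho_\theta\ \ (\theta\in\Theta_c),\qquad \dot\psi_\theta\ \ (\theta\in B),\qquad \|x-t\|^2\psi_\theta\ \ (t\in\mathbb D,\ \theta\in B). \tag{6.2}
$$

We obtain events $\Omega_n$ with $\Pr(\Omega_n^c)=o(h^{-2})$ on which $P_n-P$ is uniformly $o(1)$ over all four families. In statements about $\Omega_n$, the bounds $o(1)$ and $O(1)$ are nonrandom and uniform in the sample and in $t\in\mathbb D$.

### 6.2. Proof of Theorem 1

**Proof** Steps 1–3 are deterministic and take place on $\Omega_n$.

*Step 1: consistency.* Since $\mathbb D$ is bounded, (B0) gives

$$
h^2\{1-K_t(x)\}=\kappa_2\|x-t\|^2+o(1)\quad\text{uniformly in }x,t\in\mathbb D. \tag{6.3}
$$

Also $P_nW=O(1)$. Both criteria $P_n\rho_\theta$ and $P_n[K_t\rho_\theta]$ therefore equal $P\rho_\theta+o(1)$, uniformly on $\Theta_c$. So at either estimator, $P\rho_\theta$ exceeds its minimum by $o(1)$. Compactness and (B3) yield

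$$
\hat\theta=\theta_*+o(1),\qquad \hat\theta(t)=\theta_*+o(1). \tag{6.4}
$$

*Step 2: an exact identity.* For large $n$ both estimators are interior to $B$, so $P_n\psi_{\hat\theta}=0$ and $P_n[K_t\psi_{\hat\theta(t)}]=0$. Hence

$$
P_n\big[K_t(\psi_{\hat\theta(t)}-\psi_{\hat\theta})\big]=P_n\big[(1-K_t)\psi_{\hat\theta}\big].
$$

Put

$$
\delta_n(t)=h^2\{\hat\theta(t)-\hat\theta\},\qquad
H_n(t)=\int_0^1\widehat\Psi\big(t,\hat\theta+\tau\{\hat\theta(t)-\hat\theta\}\big)\,d\tau .
$$

Multiply the identity by $h^2$, and then use (6.3), (6.4) and the last family in (6.2). This gives

$$
H_n(t)\,\delta_n(t)=P_n\big[h^2(1-K_t)\psi_{\hat\theta}\big]=\kappa_2P\big[\|x-t\|^2\psi_*\big]+o(1). \tag{6.5}
$$

Uniformly on $B$ we have $\widehat\Psi(t,\theta)=P_n\dot\psi_\theta+O(h^{-2})=\Psi(\theta)+o(1)$. Thus $H_n(t)=\Psi_*+o(1)$ by (6.4), and

$$
\delta_n(t)=v(t)+o(1),\qquad v(t):=\kappa_2\Psi_*^{-1}P\big[\|x-t\|^2\psi_*\big]. \tag{6.6}
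$$

Since $P\psi_*=0$, the limit is an affine function of $t$:

$$
v(t)=v(0)-2\kappa_2\sum_{j=1}^d t_j\,\Psi_*^{-1}\eta_j. \tag{6.7}
$$

*Step 3: the difference of the losses.* By (6.4) and the mean value theorem, there are numbers $r_n\to0$ such that

$$
\big|h^2\{\rho_{\hat\theta}-\rho_{\hat\theta(x)}\}+\psi_*^T\delta_n(x)\big|
\le\|\delta_n(x)\|\sup_{\|\theta-\theta_*\|\le r_n}\|\psi_\theta-\psi_*\| .
$$

Here $\delta_n=O(1)$, and the $F$-integral of the supremum tends to zero by dominated convergence. Therefore

$$
h^2\Delta_n=-\int\psi_*(y,x)^T\delta_n(x)\,dF(y,x)+o(1). \tag{6.8}
$$

By (6.6) we may replace $\delta_n$ with $v$. The constant term of (6.7) contributes nothing, again because $P\psi_*=0$. So $h^2\Delta_n=\Gamma+o(1)$, where

$$
\Gamma:=-\int\psi_*(y,x)^Tv(x)\,dF(y,x)=2\kappa_2\sum_{j=1}^d\eta_j^T\Psi_*^{-1}\eta_j .
$$

*Step 4: expectations.* For every sample, $|\Delta_n|\le2PW$. Hence

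$$
h^2E[\Delta_n]=\{\Gamma+o(1)\}\Pr(\Omega_n)+O\big(h^2\Pr(\Omega_n^c)\big)\longrightarrow\Gamma,
$$

which is (3.1).

It remains to bound $T_n=D_{U^*}(u(\hat\mu_G),u(\hat\mu_L))=D_U(\hat\mu_L,\hat\mu_G)$. Adding the nonnegative divergence $D_U(\hat\mu_G,\hat\mu_L)$ gives

$$
0\le T_n\le\int(\hat\mu_L-\hat\mu_G)\{u(\hat\mu_L)-u(\hat\mu_G)\}\,q\,dx .
$$

The function $u(m(x,\theta))=\rho_\theta(0,x)-\rho_\theta(1,x)$ is continuous on the compact set $\mathbb D\times\Theta_c$. So is $m$, because $u^{-1}$ is continuous. Thus $T_n$ is bounded by a constant for every sample.

On $\Omega_n$, the first factor of the integrand is $o(1)$ by (6.4). The second is $O(h^{-2})$ by (6.6), since (6.1) makes $u(m(x,\theta))$ uniformly Lipschitz in $\theta\in B$. Splitting the expectation over $\Omega_n$ and $\Omega_n^c$ gives $E[T_n]=o(h^{-2})$, and (3.2) follows. □

### 6.3. Proof of Theorem 2

**Proof** With $\nabla$ denoting differentiation in $\theta$, the loss (4.1) has

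$$
\psi_\theta=-u(y-m)\nabla m,\qquad
\dot\psi_\theta=U''(y-m)\,\nabla m\,\nabla m^T-u(y-m)\nabla^2m .
$$

Since $u$ is bounded, the first two bounds in (6.1) hold. If $U''$ is bounded, the third holds too. The proof of (3.1) used the form of the loss only through (6.1), so it then applies unchanged.

Otherwise, assume (B5). Define $\dot\psi^N_\theta$ by replacing $U''$ with $\min(U'',N)$. This matrix is bounded for $\theta\in B$ and continuous, and $\dot\psi_\theta\succeq\dot\psi^N_\theta$ in the positive semidefinite order. Since $\Psi_*$ is finite, $P\dot\psi^N_{\theta_*}\to\Psi_*$ as $N\to\infty$. Fix $N$ and $c>0$ with $P\dot\psi^N_{\theta_*}\succeq2cI$, and define $\Omega_n$ with $\dot\psi^N_\theta$ in place of $\dot\psi_\theta$ in (6.2).

Relations (6.4) and (6.5) remain valid, as their proofs use no bound on the Hessian. For large $n$ we have $K_t>0$ on $\mathbb D$, so on $\Omega_n$

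$$
H_n(t)\succeq P\dot\psi^N_{\theta_*}-o(1)I\succeq cI .
$$

Thus $\delta_n=O(1)$ on $\Omega_n$, and (6.8) holds.

Fix $t\in\mathbb D$. The law of large numbers and (6.3) give $\widehat\Psi(t,\theta_*)\to\Psi_*$ in probability. By (B5),

$$
1_{\Omega_n}\{H_n(t)-\Psi_*\}\delta_n(t)\to0\quad\text{in probability}.
$$

This includes the case where the ball in (B5) is empty, because then $\delta_n(t)=0$. By (6.5), $1_{\Omega_n}\{\delta_n(t)-v(t)\}\to0$ in probability.

The last quantity is bounded uniformly in $t$ and in large $n$. Fubini's theorem and bounded convergence, applied to (6.8), therefore give $E[h^2\Delta_n1_{\Omega_n}]\to\Gamma$. The complement of $\Omega_n$ contributes $o(1)$, as in Step 4. □

### 6.4. Proof of Lemma 1

**Proof** Fix $\varepsilon>0$. Let $\omega_r$ be the pointwise supremum of $|g_\lambda-g_{\lambda'}|$ over pairs of indices at distance at most $r$. By uniform continuity in $\lambda$ and dominated convergence, we can choose $r>0$ with $P\omega_r\le\varepsilon/4$. For a finite $r$-net $\lambda_1,\dots,\lambda_J$,

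$$
\sup_\lambda|(P_n-P)g_\lambda|\le\max_{i\le J}|(P_n-P)g_{\lambda_i}|+|(P_n-P)\omega_r|+2P\omega_r .
$$

If the left side exceeds $\varepsilon$, then one of the $J+1$ centred averages on the right exceeds $\varepsilon/4$ in absolute value. Each has variance $O(1/n)$. By Chebyshev's inequality and (B1), the probability of this event is at most $C_\varepsilon/n=o(h^{-2})$.

Choose $n_1<n_2<\cdots$ so that, for $\varepsilon=1/k$ and $n\ge n_k$, this probability is at most $1/(kh^2)$. Then take $\varepsilon_n=1/k$ for $n_k\le n<n_{k+1}$. □

## References

[1] Cramér, H. (1946). *Mathematical Methods of Statistics.* Princeton University Press.

[2] Eguchi, S. and Copas, J. (1998). A class of local likelihood methods and near-parametric asymptotics. *Journal of the Royal Statistical Society: Series B* **60** 709–724.

[3] Eguchi, S., Kim, T. Y. and Park, B. U. (2003). Local likelihood method: a bridge over parametric and nonparametric regression. *Journal of Nonparametric Statistics* **15** 665–683.

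[4] Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Annals of Mathematical Statistics* **40** 633–643.

[5] Kawamura, K. and Naito, K. (2019). Asymptotic theory for local estimators based on Bregman divergence. *Canadian Journal of Statistics* **47** 628–652.

[6] Matsuno, D. and Naito, K. (2026). Semiparametric regression with stagewise empirical risk minimization. arXiv:2611.20642.

[7] Naito, K. and Penev, S. (2021). Regression using localised functional Bregman divergence. *Electronic Journal of Statistics* **15** 6544–6585.

[8] Penev, S. and Naito, K. (2018). Locally robust methods and near-parametric asymptotics. *Journal of Multivariate Analysis* **167** 395–417.

[9] Tibshirani, R. and Hastie, T. (1987). Local likelihood estimation. *Journal of the American Statistical Association* **82** 559–567.

[10] Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics* **20** 595–601.
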